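\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\title{A Square-Root Law for Batch Learning in\\ Convex Classes of Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch learning in stochastic bandits whose vector of mean rewards lies in a known but arbitrary convex set. The benchmark is any online policy. If its worst-case regret over $n$ rounds is at most $R\ge\sqrt n$, we show that $\widetilde O(\min\{\sqrt R,\,n/R\})$ batches suffice for regret $\widetilde O(R)$, and that batches of equal size $b$ cost an additive $\widetilde O(b)$. The number of actions enters only through its logarithm. We also show that this number of batches is necessary in the worst case, even if batch sizes may depend on the data. Thus, up to logarithmic factors, $n^{1/4}$ batches are necessary and sufficient to preserve $\sqrt n$ regret, and no convex class needs more than $n^{1/3}$. The threshold is sharp: slightly below $n^{1/4}$ batches, the regret can jump from $\sqrt n$ to $n^{3/4}$.
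\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} A recommender system is rarely retrained after every user, and a clinical trial cannot wait for one outcome before it enrolls the next patient. Such systems learn in batches, and their designer has to decide how many updates to pay for. They also tend to have many actions, so that learning is feasible only because the actions are related. We express this prior knowledge as a set $\F\subseteq[0,1]^K$ that contains the vector of mean rewards. Many common assumptions make $\F$ convex:
\begin{itemize}
\item the means are linear in known features, with a parameter in a convex set;
\item the means are Lipschitz, concave or monotone, or have bounded norm in a kernel space;
\item the population is a mixture of known customer types in unknown proportions.
\end{itemize}

The cost of batching has mostly been studied one model at a time. Without structure, $\Theta(\log\log n)$ batches give the minimax regret up to logarithmic factors \citep{cesa2013,perchet2016,gao2019}. The same order suffices for linear \citep{ruan2021}, kernel \citep{li2022,ma2026} and Lipschitz \citep{feng2022} bandits. For batches of equal size $b$, or delays of length $b$, the cost is additive in unstructured bandits \citep{joulani2013} and in linear bandits \citep{schlisselberg2026}. More batches can be forced by limiting the agent's memory \citep{huang2026}. Parallel convex optimization needs a number of rounds polynomial in the dimension \citep{nemirovski1994}, but this is only polylogarithmic in the number of actions of a discretized problem.

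\citet{provodin2021,provodin2022} asked for a policy-agnostic answer, in which batch performance is bounded by the performance of a given online policy $\pi$. Under monotonicity assumptions they bound the regret of $\pi$, run in $M=n/b$ batches, by $bR_M(\pi)$. This value can be attained in any class by repeating each action of $\pi$ for a whole batch. However, if $\pi$ has square-root regret, it equals $n/\sqrt M$, so it preserves the online rate only when $M$ is of order $n$. The other generic option is to ignore the structure and pay $\sqrt{Kn}$, which is useless when $K$ is large.

Online learning in general classes is much better understood. The decision-estimation coefficient \citep{foster2021,foster2023} and exploration by optimization \citep{lattimore2021} determine the minimax regret of convex classes up to factors that are logarithmic in $K$ and $n$ \citep{foster2022,chen2024}. The resulting policies are updated after every round. To our knowledge, it was not known how many of these updates are needed, and in particular whether the $\log\log n$ law extends to all convex classes.

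\textbf{Main contribution.} We answer this question for Gaussian rewards, up to logarithmic factors. First, any online policy with worst-case regret $R\ge\sqrt n$ on a convex class can be matched with $\min\{\sqrt R,n/R\}$ batches on a fixed grid. Second, we construct polytopes on which this many batches are necessary, so the $\log\log n$ law fails by a polynomial margin. Third, we determine the worst-case regret for smaller numbers of batches. For classes with square-root regret at every horizon it is $\sqrt n+n/M^2$, in place of $n/\sqrt M$.

Several of our tools are standard. Lemma~\ref{lem:online} is a change-of-measure argument in the style of \citet{foster2021,foster2023}. Lemma~\ref{lem:scores} adapts the tests between convex hypotheses of \citet{goldenshluger2015}, and we accumulate evidence as in \citet{page1954}. The lower bound uses pointer chasing \citep{nisan1993}. The new ingredients are an experimental design that stays valid while a fraction $1/\sqrt R$ of the candidate actions is eliminated, and a pointer-chasing problem that stays easy for online policies after taking its convex hull.

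\section{Problem formulation}

Let $\A$ be a set of $K\ge2$ actions and let $n\ge2$ be the horizon. An environment is a vector $f\in[0,1]^{\A}$. In round $t$ the agent plays $A_t\in\A$ and earns $X_t=f(A_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussian variables. The agent knows $n$ and a class $\F$ that contains $f$.

We write $f^*=\max_x f(x)$. For a distribution $p$ on $\A$ we put $f(p)=\sum_xp(x)f(x)$, $\langle g,h\rangle_p=\sum_xp(x)g(x)h(x)$ and $\|g\|_p^2=\langle g,g\rangle_p$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Batch policies, performance, and regret}

Before each batch, a policy chooses the length of the batch and all of its actions. The choice may be randomized and may depend on the rewards of earlier batches. The grid is \emph{fixed} if the lengths are set in advance. An \emph{online} policy uses batches of length one. The regret of $\pi$ is
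\[
R_n(\pi,f)=\E\sum_{t=1}^n\big(f^*-f(A_t)\big),\qquad R_n(\pi)=\sup_{f\in\F}R_n(\pi,f).
\]
Let $R_n^*(\F)$ be the infimum of $R_n(\pi)$ over online policies. Let $R_n^M(\F)$ be the infimum over policies with at most $M$ batches, whose lengths may depend on the data. We use the classical bounds for the unstructured class \citep[Theorems 9.1 and 15.2]{lattimore2020}:
\begin{equation}\label{eq:cube}
\tfrac1{27}\sqrt{(K-1)n}\le R_n^*\big([0,1]^K\big)\le 39\sqrt{Kn}+K\qquad(n\ge K).
\end{equation}

\subsection{Additional assumptions}

We assume nothing about the online policy, and only the following about the class.

\begin{assumption}\label{ass}
The set $\F\subseteq[0,1]^{\A}$ is nonempty, compact and convex.
\end{assumption}

The online policy enters our analysis through a single lemma. It says that if high rewards are possible, then not every action can be both costly and uninformative.

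\begin{lemma}\label{lem:online}
Let $\pi$ be an online policy and $R=R_n(\pi)+\sqrt n$. Let $g\in[0,1]^{\A}$ and $u\le1$, and let $h_1,\dots,h_J\in\F$ satisfy $h_j^*\ge u$ for all $j$. Then it is impossible that, for every $x\in\A$,
\begin{equation}\label{eq:barrier}
u-g(x)\ge\frac{3R}{n}\qquad\text{and}\qquad\frac1J\sum_{j=1}^J\big(h_j(x)-g(x)\big)^2\le\frac{u-g(x)}{24R}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{eq:barrier} holds for all $x$. Let $T$ be the first round with $\sum_{t\le T}(u-g(A_t))\ge3R$. Then $T\le n$, and this sum is at most $3R+1\le6R$. Put $V_j=\sum_{t\le T}(h_j(A_t)-g(A_t))^2$. The average of the $V_j$ is at most $1/4$ on every history. Hence, when $\pi$ is run in environment $g$, some $j$ has $\E_gV_j\le1/4$.

The relative entropy between the laws of the history up to $T$ under $g$ and under $h_j$ is $\E_gV_j/2\le1/8$. By the inequalities of Markov and Pinsker, $\PP_{h_j}(V_j\le1)\ge3/4-1/4=1/2$. On this event, Cauchy--Schwarz gives
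\[
\sum_{t\le T}\big(h_j^*-h_j(A_t)\big)\ge3R-\sqrt{TV_j}\ge2R.
\]
The regret of every round is nonnegative, so $R_n(\pi,h_j)\ge R>R_n(\pi)$, a contradiction.
\end{proof}

\section{Lower and upper bounds}

Our first result bounds batch performance by online performance.

\begin{theorem}\label{thm:upper}
Let $\F$ satisfy Assumption~\ref{ass} and let $\pi$ be any online policy. Put $R=R_n(\pi)+\sqrt n$ and $\lambda=C\log K\,\log^2n$.
\begin{enumerate}
\item[(a)] There is a policy on a fixed grid of at most $\lambda\min\{\sqrt R,\,n/R\}$ batches whose regret is at most $\lambda R$ for every $f\in\F$.
\item[(b)] For every $b\ge1$ there is a policy with batches of size $b$ (the last may be shorter) whose regret is at most $\lambda(R+b)$ for every $f\in\F$.
\end{enumerate}
\end{theorem}

These policies do not simulate $\pi$. They use only the class $\F$ and the number $R$. An additive bound such as (b) preserves the regret only with about $n/R$ batches. Part (a) needs polynomially fewer whenever $R$ is polynomially below $n^{2/3}$. The second result shows that no further saving is possible in general.

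\begin{theorem}\label{thm:lower}
For all $1\le M\le n$ there is an integer $1\le k\le CM\log^2n$ with the following property. For every $0<\varepsilon\le1/(8k)$ there is a polytope $\F$ on $K\le Cn^2\log n$ actions such that
\begin{enumerate}
\item[(a)] $R_m^*(\F)\le\min\{\varepsilon m,\ C(k^2\log n+\sqrt m)\}$ for every horizon $m\le n$;
\item[(b)] $R_n^M(\F)\ge\varepsilon n/2$.
\end{enumerate}
\end{theorem}

Together, the theorems determine the worst-case cost of batching. In both corollaries $n$ is larger than an absolute constant, and the classes satisfy Assumption~\ref{ass} with $K\le n^3$.

\begin{corollary}\label{cor:phase}
For $C\sqrt n\le r\le n$, let $W$ be the supremum of $R_n^M(\F)$ over classes with $R_n^*(\F)\le r$. Then
\begin{align*}
cr&\le W\le Cr\log^3n&&\text{if }M\ge C\sqrt r\,\log^3n,\\
\frac{c\,(r+n/M)}{\log^2n}&\le W\le C\,(r+n/M)\log^3n&&\text{if }M\le c\sqrt r/\log^3n.
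\end{align*}
\end{corollary}

So $\min\{\sqrt r,n/r\}$ batches are necessary and sufficient to preserve regret $r$, up to logarithmic factors. This number is $n^{1/4}$ at $r\approx\sqrt n$, and it peaks at $n^{1/3}$ when $r=n^{2/3}$. For smaller $r$ the transition is abrupt: within a polylogarithmic window of $M$, the regret falls from $n/\sqrt r$ to $r$. The dependence on $M$ becomes gradual if online policies also do well on short horizons.

\begin{corollary}\label{cor:anytime}
Let $A$ be a sufficiently large absolute constant and let $1\le M\le n$. The supremum of $R_n^M(\F)$ over classes with $R_m^*(\F)\le A\sqrt m$ for all $m\le n$ is $\sqrt n+n/M^2$, up to factors polylogarithmic in $n$.
\end{corollary}

\section{Regret analysis}

\subsection{Sketch of the proof}

The agent keeps an upper bound $v$ on $f^*$ and a set $S$ of candidate actions that might have mean at least $v-\eta$. It looks for a distribution over actions, called a \emph{design}, that either earns nearly $v$ or quickly gathers evidence against the candidates.

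\textbf{Within batch.} The design cannot be changed inside a batch, so it has to keep working after a fraction $\delta$ of $S$ has been refuted. If there is no such design, minimax duality gives a random family of hard instances, each of which omits a fraction $\delta$ of $S$. By convexity we can average them into one family and apply Lemma~\ref{lem:online}. The omissions distort the averages. Because each instance omits few candidates and each typical candidate is rarely omitted, the distortion leaks only $O(\delta^2)$ units of information per unit of regret. An online policy has a regret budget of $R$, so it cannot use this leak when $\delta\ll1/\sqrt R$.

\textbf{Between batches.} The design is recomputed only when $S$ has shrunk by a factor $1-\delta$, which happens about $(\log K)/\delta$ times. A search over $v$ and $\eta$ adds logarithmic factors.

\textbf{Lower bound.} We hide the best action at the end of a long path. Mixing many paths would normally erase the trail for online policies too. To prevent this, each node rules out a few of the possible endpoints. A concentrated mixture can then be followed, while a spread mixture shows $k$ distinct nodes, and these nearly identify the endpoint. Each node costs about $k$ in regret to detect, which gives the total $k^2$.

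\subsection{Proof of Theorem~\ref{thm:upper}}

If $R>n/2$ both claims are trivial, so assume $R\le n/2$. Put $\gamma=800R$. For a level $v\le1$ and an accuracy $\eta\in[2R/n,1]$ define
\[
\F_v=\{f\in\F:f^*\le v\},\qquad \G_a=\{h\in\F_v:h(a)\ge v-\eta\},\qquad \delta=\max\Big\{\frac\eta2,\ \frac1{60\sqrt R}\Big\}.
\]
The sets $\F_v$ and $\G_a$ are compact and convex. Let $S$ be a nonempty set of actions with $\G_a\neq\emptyset$ for all $a\in S$. Call $S'\subseteq S$ \emph{large} if $|S'|\ge(1-\delta)|S|$.

\medskip
\textbf{Step 1 (Within batch: the design).}

\begin{lemma}\label{lem:design}
There is a design $p$ such that, for all $f\in\F_v$, all large $S'$ and all $h_a\in\G_a$ $(a\in S')$,
\begin{equation}\label{eq:design}
v-f(p)\le4\eta+\frac{\gamma}{|S|}\sum_{a\in S'}\|h_a-f\|_p^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:design} are affine in $p$, and the triples $(f,S',(h_a))$ form a compact set. Suppose that no $p$ works. By the minimax theorem and Carath\'eodory's theorem, there is a finitely supported random triple $(\tilde f,\tilde S,(\tilde h_a))$ such that
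\begin{equation}\label{eq:dual}
D(x)>4\eta+\gamma I(x)\quad\text{for all }x\in\A,
\end{equation}
where
\[
g=\E\tilde f,\qquad D=v-g,\qquad I=\frac1{|S|}\sum_{a\in S}\E\big[\ind\{a\in\tilde S\}(\tilde h_a-\tilde f)^2\big].
\]
Here and below, operations on functions are pointwise. Let $\kappa_a=\PP(a\notin\tilde S)$. The average of $\kappa_a$ over $S$ is at most $\delta$, so $S_0=\{a\in S:\kappa_a\le2\delta\}$ contains at least half of $S$. Put $e_a=\E[\ind\{a\in\tilde S\}(\tilde h_a-\tilde f)]$. By Jensen's inequality, the average of $e_a^2$ over $S_0$ is at most $2I$.

We construct $h_a\in\F$ for $a\in S_0$ such that
\begin{equation}\label{eq:goal}
h_a(a)\ge v-2\eta\qquad\text{and}\qquad\frac1{|S_0|}\sum_{a\in S_0}(h_a-g)^2\le\frac{D}{48R}.
\end{equation}
This contradicts Lemma~\ref{lem:online} with $u=v-2\eta$, because \eqref{eq:dual} gives $u-g>D/2>2\eta\ge3R/n$.

\emph{Case $\delta=\eta/2$.} Let $h_a=\E[\ind\{a\in\tilde S\}\tilde h_a+\ind\{a\notin\tilde S\}\tilde f]$, which lies in $\F$ by convexity. Then $h_a(a)\ge v-\eta-\kappa_a\ge v-2\eta$. Also $h_a-g=e_a$, and $2I\le2D/\gamma$, so \eqref{eq:goal} holds.

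\emph{Case $\delta=1/(60\sqrt R)$.} Let $h_a=\E[\tilde h_a\mid a\in\tilde S]$, which lies in $\G_a$ by convexity. Put $d_a=\E[\ind\{a\notin\tilde S\}(v-\tilde f)]$. Since $\E[\tilde f-g]=0$,
\[
(1-\kappa_a)(h_a-g)=e_a+\E\big[\ind\{a\notin\tilde S\}(g-\tilde f)\big]=e_a+d_a-\kappa_aD.
\]
We have $0\le v-\tilde f\le1$, because $\tilde f\in\F_v$. So for $a\in S_0$ both $d_a$ and $\kappa_aD$ lie in $[0,2\delta]$, and
\[
(d_a-\kappa_aD)^2\le2\delta\,(d_a+\kappa_aD).
\]
Every realization of $\tilde S$ is large, so
\[
\frac1{|S|}\sum_{a\in S}d_a=\E\Big[\frac{|S\setminus\tilde S|}{|S|}\,(v-\tilde f)\Big]\le\delta D.
\]
The average of $\kappa_aD$ over $S$ is also at most $\delta D$. Hence the average of $(d_a-\kappa_aD)^2$ over $S_0$ is at most $8\delta^2D$. Using $(1-\kappa_a)^{-2}\le2$ and $I\le D/\gamma$, we obtain
\[
\frac1{|S_0|}\sum_{a\in S_0}(h_a-g)^2\le8I+32\delta^2D\le\frac{D}{100R}+\frac{D}{112R}\le\frac D{48R}.\qedhere
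\]
\end{proof}

\textbf{Step 2 (Within batch: the evidence).} We now turn \eqref{eq:design} into statistics that the agent can compute. Below, $\E_h$ means that $x\sim p$ and $y=h(x)+\xi$ with standard Gaussian $\xi$.

\begin{lemma}\label{lem:scores}
Let $p$ be the design of Lemma~\ref{lem:design} and let $S'$ be large. There are functions $\ell_a(x,y)$, $a\in S'$, with average $\bar\ell$, such that
\begin{enumerate}
\item[(i)] $|\ell_a(x,y)|\le1+|y-z|$ for every $z\in[0,1]$;
\item[(ii)] $\E_h\exp(\ell_a/8)\le1$ for every $h\in\G_a$;
\item[(iii)] $\E_f\exp\big(\frac{v-4\eta-f(p)}{32\gamma}-\frac{\bar\ell}8\big)\le1$ for every $f\in\F_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(f^\circ,(h_a^\circ))$ minimize the convex function
\[
f(p)+\frac{2\gamma}{|S'|}\sum_{a\in S'}\|h_a-f\|_p^2
\]
over $f\in\F_v$ and $h_a\in\G_a$. Put $g_a=h_a^\circ-f^\circ$, and let $\sigma^2$ be the average of $\|g_a\|_p^2$ over $S'$. Lemma~\ref{lem:design} gives $f^\circ(p)\ge v-4\eta-\gamma\sigma^2$. The first-order optimality conditions say that, for $h\in\G_a$ and $f\in\F_v$,
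\[
\langle g_a,h-h_a^\circ\rangle_p\ge0,\qquad \frac{4\gamma}{|S'|}\sum_{a\in S'}\langle g_a,f-f^\circ\rangle_p\le f(p)-f^\circ(p).
\]
Define $\ell_a(x,y)=g_a(x)\big(\tfrac12(f^\circ(x)+h_a^\circ(x))-y\big)$. Property (i) is immediate. For $h\in\G_a$ and $f\in\F_v$ we get
\begin{align*}
\E_h\ell_a&=-\tfrac12\|g_a\|_p^2-\langle g_a,h-h_a^\circ\rangle_p\le-\tfrac12\|g_a\|_p^2,\\
\E_f\bar\ell&\ge\frac{\sigma^2}2-\frac{f(p)-f^\circ(p)}{4\gamma}\ge\frac{\sigma^2}4+\frac{v-4\eta-f(p)}{4\gamma}.
\end{align*}
Let $|\theta|=1/8$ and $h\in[0,1]^{\A}$. Integrating out the noise gives $\E_he^{\theta\ell_a}=\E e^{U}$, where
\[
U=\theta\,\E_h[\ell_a\mid x]+\tfrac12\theta^2g_a(x)^2,\qquad |U|\le\tfrac{17}{16}|\theta g_a(x)|\le1.
\]
Since $e^U\le1+U+U^2$, it follows that
\[
\E_he^{\theta\ell_a}\le1+\theta\,\E_h\ell_a+\tfrac1{32}\|g_a\|_p^2.
\]
Taking $\theta=1/8$ proves (ii). Taking $\theta=-1/8$, averaging over $a$ and using Jensen's inequality gives $\E_fe^{-\bar\ell/8}\le1-(v-4\eta-f(p))/(32\gamma)$. This proves (iii), since $1-t\le e^{-t}$.
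\end{proof}

\textbf{Step 3 (Between batches).} We describe a procedure that consumes one sample per \emph{step} and rarely changes its design. Step 4 will run it in batches. Put
\[
L=\log(2n^2),\qquad Q=72\gamma L(1+\log K),\qquad N_\eta=\lceil Q/\eta\rceil .
\]
A \emph{trial} with parameters $(v,\eta)$ starts with the actions $\{a:\G_a\ne\emptyset\}$ alive, each with score $Z_a=0$. It consists of \emph{phases}.
\begin{itemize}
\item At the start of a phase, let $S$ be the alive set and let $p$ be its design from Lemma~\ref{lem:design}.
\item In each step, draw $x\sim p$ and observe its reward $y$. Take the functions of Lemma~\ref{lem:scores} for the current alive set $S'$, and set $Z_a\leftarrow\max\{0,Z_a+\ell_a(x,y)\}$ for $a\in S'$. Remove every $a$ with $Z_a\ge8L$.
\item The phase ends when $S'$ is no longer a large subset of $S$. Scores are kept for the next phase.
\end{itemize}
The trial ends with a \emph{rejection} as soon as no action is alive, possibly at its start. Otherwise it ends with a \emph{time-out} after $N_\eta$ steps.

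The procedure starts with $v=\eta=1$ and runs trials one after another. After a rejection it replaces $v$ by $v-\eta$, and after a time-out it halves $\eta$. The trials with the same $\eta$ form a \emph{stage}. The procedure stops after $n$ steps in total, and it aborts at the tenth rejection within a stage. A stage with $\eta<1$ is reached only if $N_{2\eta}\le n$, so $\eta\ge Q/(2n)\ge2R/n$. Hence the lemmas apply, and there are $O(\log n)$ stages.

Fix the true environment $f$ and an optimal action $a^*$. Within a trial, let $p_s$ be the design and $\bar\ell_s$ the average increment in step $s$. Let $\mathcal E$ be the event that the following three statements hold.
\begin{enumerate}
\item The noise in every step is at most $L$ in absolute value.
\item The action $a^*$ is not removed in any trial with $f\in\G_{a^*}$.
\item In every trial with $f\in\F_v$, and for every number $T$ of its initial steps,
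\[
\sum_{s\le T}\big(v-4\eta-f(p_s)\big)\le4\gamma\sum_{s\le T}\bar\ell_s+32\gamma L.
\]
\end{enumerate}
The first statement fails with probability at most $2ne^{-L^2/2}\le1/n$. Removing $a^*$ requires its increments to sum to at least $8L$ over some interval of steps. For each of the $n$ possible starting steps, Lemma~\ref{lem:scores}(ii) and Ville's inequality for nonnegative supermartingales bound the probability of this by $e^{-L}$. The third statement follows from Lemma~\ref{lem:scores}(iii) in the same way. Thus $\PP(\mathcal E)\ge1-2/n$, and we assume $\mathcal E$ for the rest of this step.

By Lemma~\ref{lem:scores}(i), every score stays in $[0,8L+1+L]\subseteq[0,10L]$. Consider the first $T$ steps of a trial. Let $w_s$ be the reciprocal of the number of actions alive at the start of step $s$, and let $T_a\le T$ be the last of these steps at whose start $a$ is alive. The weights $w_s$ are nondecreasing and the scores are nonnegative, so summation by parts gives
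\[
\sum_{s\le T_a}w_s\ell_{a,s}\le\sum_{s\le T_a}w_s(Z_{a,s}-Z_{a,s-1})\le10L\,w_{T_a}.
\]
If the actions are sorted by decreasing $T_a$, the $i$-th has $w_{T_a}\le1/i$. Summing over $a$ yields $\sum_{s\le T}\bar\ell_s\le10L(1+\log K)$. Therefore every trial with $f\in\F_v$ satisfies
\begin{equation}\label{eq:trial}
\sum_{s\le T}\big(v-f(p_s)\big)\le4\eta T+Q.
\end{equation}

We claim that $f^*\le v$ throughout. This holds initially. If it holds in some trial and $f^*\ge v-\eta$, then $f\in\G_{a^*}$, so $a^*$ stays alive and there is no rejection. Hence a rejection implies $f^*<v-\eta$, which proves the claim. By \eqref{eq:trial} and $T\le N_\eta$, every trial therefore has
\begin{equation}\label{eq:trialregret}
\sum_s\big(f^*-f(p_s)\big)\le6Q.
\end{equation}

Let $q_\eta$ be the average design of the trial that timed out just before stage $\eta$, and let $q_1$ be arbitrary. Apply \eqref{eq:trial} to that trial, whose accuracy was $2\eta$. At the start of stage $\eta$ we get
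\begin{equation}\label{eq:filler}
f(q_\eta)\le f^*\le v\le f(q_\eta)+10\eta,
\end{equation}
and for $\eta=1$ this is trivial. Ten rejections in the stage would give $f^*<v-10\eta$, contradicting \eqref{eq:filler}. So on $\mathcal E$ the procedure never aborts.

\medskip
\textbf{Step 4 (Regret throughout the horizon).} In each phase, request groups of $1,2,4,\dots$ independent samples from its design. When the rewards of a group arrive, feed them to the procedure one at a time. When the phase ends, discard the unused samples. The samples that are fed in have the law required in Step 3.

A phase requests at most twice as many samples as it uses, in at most $1+\log_2n$ groups. A trial has at most $1+(\log K)/\delta$ phases, and a stage has at most ten trials. So on every history, stage $\eta$ requests at most $20N_\eta$ samples, in at most
\[
J_\eta=C\log K\,\log n\,\min\{1/\eta,\sqrt R\}
\]
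groups. Each group is played over as many consecutive batches as it needs. All unused slots during stage $\eta$ are filled with draws from $q_\eta$, whose rewards are ignored. After an abort we play arbitrarily, and the whole schedule is cut off after $n$ rounds.

Each action is drawn from a distribution chosen before its batch begins. The regret is therefore the expected sum of the gaps of these distributions. The complement of $\mathcal E$ contributes at most $2$. On $\mathcal E$, by \eqref{eq:trialregret}, the requested samples contribute at most $120Q$ per stage, and hence at most $CR\log K\log^2n$ in total. By \eqref{eq:filler}, each filled slot in stage $\eta$ contributes at most $10\eta$.

For (b), use batches of size $b$. Stage $\eta$ has at most $bJ_\eta$ filled slots, which cost at most $10\eta\,bJ_\eta\le Cb\log K\log n$. Summing over the stages proves (b).

For (a), let $J$ be an integer bound on $J_\eta$ for all $\eta\ge2R/n$, with $J\le C\log K\log n\,\min\{n/R,\sqrt R\}$. Reserve exactly $21J$ batches of length $b_\eta=\lceil N_\eta/J\rceil$ for stage $\eta$. This is enough, since its groups occupy at most $J+20N_\eta/b_\eta\le21J$ batches. The filled slots of the stage cost at most $10\eta\cdot21(N_\eta+J)\le CQ$. The grid is fixed in advance, and it covers $n$ rounds by the end of the first stage with $N_\eta\ge n$. It thus has $O(J\log n)$ batches, which proves (a). \qed

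\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1 (The class).} Let $w=\lceil\log_2(4n)\rceil$ and $d=Mw$. A \emph{label} is an element of $\{0,1\}^w$. A \emph{node} is a pair $(i,y)$ with depth $1\le i\le d$ and $y\in\{0,1\}^w$. A string $\omega\in\{0,1\}^d$ \emph{visits} the $d$ nodes $(i,\omega_{i-w+1}\cdots\omega_i)$, where $\omega_j=0$ for $j\le0$. Its label is formed by its last $w$ bits. For $i<d$, the two \emph{children} of $(i,y)$ are $(i+1,y_2\cdots y_w0)$ and $(i+1,y_2\cdots y_w1)$. Every string starts at a child of an auxiliary root $(0,0^w)$ and moves from each node to one of its children.

Put $k=\lceil8d(1+\log(d4^w))\rceil$, so that $k\le CM\log^2n$. Declare each pair of a node and a label to be \emph{in conflict}, independently with probability $1/(8d)$. Call a string \emph{admissible} if no node that it visits conflicts with its label. We fix an outcome with two properties:
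\begin{enumerate}
\item[(P1)] at least $3/4$ of all strings are admissible;
\item[(P2)] for any $k$ distinct nodes, fewer than $k$ labels conflict with none of them.
\end{enumerate}
Such an outcome exists. The expected fraction of inadmissible strings is at most $1/8$, so (P1) fails with probability at most $1/2$. By a union bound, (P2) fails with probability at most $(d4^w)^ke^{-k^2/(8d)}\le e^{-k}<1/2$.

The actions are the nodes, the labels and one \emph{safe} action, so $K=1+(d+1)2^w\le Cn^2\log n$. For a distribution $\mu$ on strings, let $\varphi(u)$ be the probability of visiting node $u$, and let $\psi(a)$ be the probability of label $a$. Define
\[
f_\mu(\text{safe})=1-\varepsilon,\qquad f_\mu(u)=1-\varepsilon-\tfrac12\varphi(u),\qquad f_\mu(a)=\psi(a).
\]
Let $\F$ consist of all $f_\mu$ with $\mu$ supported on admissible strings. The map $\mu\mapsto f_\mu$ is affine, so $\F$ is a polytope in $[0,1]^{\A}$.

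\medskip
\textbf{Step 2 (An online policy).} Always playing the safe action has regret at most $\varepsilon m$. We now give a policy for the other bound in (a). It simply stops if the horizon $m$ is reached. The safe action is optimal unless some label has $\psi(a)>1-\varepsilon$. Such a label is unique and optimal, and we call it \emph{dominant}.

Let $\tau=1/(8k)\ge\varepsilon$ and $N=\lceil32\tau^{-2}\log(4kn)\rceil$. To \emph{test} a node $u$, play it repeatedly, and let $Y_s$ be the sum of $2(1-\varepsilon-X)$ over its first $s$ rewards $X$. Stop and declare $u$ \emph{heavy} at the first $s\le N$ with $Y_s\ge3N\tau/2$. If there is no such $s$, declare it \emph{light}. By the Gaussian maximal inequality, with probability at least $1-2e^{-N\tau^2/32}\ge1-1/(2kn)$,
\[
|Y_s-s\varphi(u)|\le N\tau/2\quad\text{for all }s\le N.
\]
On this event a heavy node has $\varphi(u)\ge\tau$, and a light node has $\varphi(u)<2\tau$. If the test uses $s$ rounds, then $(s-1)\varphi(u)<2N\tau$. So its regret is at most
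\[
s\big(\varepsilon+\tfrac12\varphi(u)\big)\le2N\tau+1\le Ck\log n.
\]

The policy repeatedly tests an untested child of the root or of a heavy node. It stops when it has found $k$ heavy nodes or when no such child remains. This takes at most $2k$ tests. With probability at least $1-1/n$ all of the events above hold, and the search costs at most $Ck^2\log n$. The policy then forms a list of fewer than $k$ labels. On these events the list contains the dominant label $a$, if there is one:
\begin{itemize}
\item If $k$ heavy nodes were found, list the labels that conflict with none of them. There are fewer than $k$ by (P2). Each heavy node has $\varphi(u)\ge\tau>1-\psi(a)$, so it is visited by an admissible string with label $a$. Hence $a$ is listed.
\item Otherwise, list the labels $a'$ for which $(d,a')$ is heavy. If a string leaves the set of heavy nodes, it first does so at a light node. Such strings have total probability at most $2k\cdot2\tau=1/2<\psi(a)$. So some string with label $a$ visits only heavy nodes, and $a$ is listed.
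\end{itemize}

Next, play each listed label $\lceil C\log n\rceil$ times and keep the one with the highest average reward. A dominant label has mean above $7/8$, and then all other labels have mean below $1/8$. So it is kept with probability at least $1-1/n$. Finally, run a minimax two-armed policy on the kept label and the safe action, or play the safe action if the list is empty. With probability at least $1-2/n$ an optimal action is among these. By \eqref{eq:cube}, the total regret is at most $C(k^2\log n+\sqrt m)$. This proves (a).

\medskip
\textbf{Step 3 (Batch policies).} Fix a policy with at most $M$ batches. Draw $\omega$ uniformly from all strings, and let $f_\omega$ be the environment given by the point mass at $\omega$. Let $f_\omega^j$ be obtained from $f_\omega$ by giving mean $0$ to all labels and mean $1-\varepsilon$ to all nodes of depth greater than $jw$. Then $f_\omega^j$ depends only on the first $jw$ bits of $\omega$.

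Consider an auxiliary run in which batch $j$ is answered by $f_\omega^j$, with the same noise and internal randomness as the real run in $f_\omega$. In the auxiliary run, the position, length and actions of batch $j$ depend on $\omega$ only through its first $(j-1)w$ bits. Call a round of batch $j$ a \emph{hit} if it plays the label of $\omega$, or a visited node of depth greater than $jw$. A hit requires guessing $w$ specified bits that all lie beyond position $(j-1)w$. Hence, for all $t$ and $j\le M$,
\[
\PP(\text{round $t$ is in batch $j$ and is a hit})\le2^{-w}\,\PP(\text{round $t$ is in batch $j$}).
\]
Summing over $j$ and $t$, the probability of any hit is at most $n2^{-w}\le1/4$.

If there is no hit, the two runs coincide, and the label of $\omega$ is never played. That label has mean $1$, and every other action has mean at most $1-\varepsilon$. By (P1), with probability at least $1/2$ the string is admissible and there is no hit. So some admissible $\omega$ has regret at least $\varepsilon n/2$, which proves (b). \qed

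\begin{remark}
Theorem~\ref{thm:upper} is false without convexity. Take $\varepsilon=1/2$ and the finite class of all $f_\omega$. An online policy can follow the path with $O(\log n)$ rounds per node, so its regret is $O(M\log^2n)$. By Step 3, every policy with $M$ batches has regret at least $3n/8$.
\end{remark}

\subsection{Proofs of the corollaries}

\textbf{Corollary~\ref{cor:phase}.} Choose $\pi$ with $R_n(\pi)\le2r$. Then $R\le3r$ and $\lambda\le C\log^3n$. The two upper bounds follow from Theorem~\ref{thm:upper}(a), and from Theorem~\ref{thm:upper}(b) with $b=\lceil n/M\rceil$. By \eqref{eq:cube}, the cube with $K=\lfloor cr^2/n\rfloor$ gives $W\ge cr$ for every $M$. If $M\le c\sqrt r/\log^3n$, apply Theorem~\ref{thm:lower} with $\varepsilon=1/(8k)$. That class has $R_n^*\le C(M^2\log^5n+\sqrt n)\le r$ and $R_n^M\ge cn/(M\log^2n)$. \qed

\medskip
\textbf{Corollary~\ref{cor:anytime}.} Let $\lambda=C\log^3n$. If $M\le C\lambda$, the trivial upper bound $n$ suffices. Otherwise apply Theorem~\ref{thm:upper}(a) at a horizon $m$ of order $\min\{n,(M/\lambda)^4\}$, with $R\le C\sqrt m$ and with $m$ chosen so that at most $M-1$ batches are used. In one last batch, draw each action uniformly from the $m$ actions already played. The regret is at most
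\[
(n/m)\,C\lambda\sqrt m\le C\big(\lambda\sqrt n+\lambda^3n/M^2\big).
\]
For the lower bound, the term $\sqrt n$ comes from \eqref{eq:cube} with $K=2$. Next, apply Theorem~\ref{thm:lower} with $\varepsilon=1/(8k^2\log n)$. Since $\min\{s,t\}\le\sqrt{st}$, that class has
\[
R_m^*\le\sqrt{\varepsilon m\cdot Ck^2\log n}+C\sqrt m\le A\sqrt m\qquad(m\le n),
\]
while $R_n^M\ge cn/(M^2\log^5n)$. \qed

\section{Discussion and further directions}

For convex classes, the cost of batching is controlled by a single online quantity, the regret $R$. A designer who must use equal batches loses only logarithmic factors up to batch size $b\approx R$. A designer who may choose the grid can let the batches grow geometrically from stage to stage, and needs at most about $\sqrt R$ updates. The much smaller counts known for linear, kernel and Lipschitz bandits therefore come from more than the convexity of those models.

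Our bounds are tight in the worst case over convex classes, and only up to logarithmic factors. It remains open to determine the number of batches that a given class needs. It is also open whether the factor $\lambda$ in the regret can be replaced by a constant. Our policy is not claimed to be computationally efficient, since the design in Lemma~\ref{lem:design} has to handle all large subsets at once. Finally, the batch policy needs only subgaussian noise, but Lemma~\ref{lem:online} uses that relative entropy is quadratic in the difference of means. This fails for Bernoulli rewards near $0$ or $1$, where we expect the square-root law to change. Extending the analysis to such rewards, and to contextual problems, is a natural next step.

\end{document}
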